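# Simultaneous perturbation stochastic approximation: how many steps must go uphill?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xia and Xu save measurements in simultaneous perturbation stochastic approximation by predicting the descent side of a step. We ask how many such predictions have to be wrong. For smooth strongly convex functions on $\mathbb R^n$ with noise level $\sigma$, reaching a small error $\epsilon$ with at most $U$ uphill steps takes $\Theta\big(\sigma^2n^2\epsilon^{-2}(1+n\log n/(1+U)^2)\big)$ measurements. Thus order $\sqrt{n\log n}$ uphill steps are necessary and sufficient for the unconstrained minimax rate. For infinite runs with $O((\log N)^\beta)$ uphill steps among the first $N$, $0\le\beta<1$, we prove a law of the iterated logarithm. Its optimal constant is $(\frac12+o(1))\sigma\sqrt{1-\beta}\,n^{3/2}$ as $n\to\infty$.

## 1 Introduction

Our problem is
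$$({\rm P})\qquad \min_{x\in\mathbb R^n}f(x),$$
where only noisy values $\widetilde f$ of $f$ are available. Kiefer and Wolfowitz [2] replaced the gradient $g$ by finite differences. Spall's simultaneous perturbation stochastic approximation (SPSA) [3] uses
$$\hat g_k=\frac{\widetilde f(\hat x_k+c_k\xi_k)-\widetilde f(\hat x_k-c_k\xi_k)}{2c_k}\,\xi_k,$$
with $\xi_k$ uniform on $\{-1,1\}^n$. It also has a one-measurement form [4].

The algorithm SPSA1-A of Li, Xia and Xu [1] follows each SPSA step by a step along $-\hat\xi_k$, where $\hat\xi_k$ is uniform on $\{d\in\{-1,1\}^n:d^T\hat g_k\ge0\}$. This step needs no measurement, because its descent side is predicted. The prediction is barely better than a coin toss (Lemma 1), and [1] concludes that guaranteed descent plausibly needs two measurements per iteration. This suggests a question.

> *If the only measurement in each iteration is taken at the iterate, how many steps must go uphill in order to converge at a given speed?*

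Without any restriction, the complexity for smooth strongly convex functions is of order $\sigma^2n^2/\epsilon^2$ [5–7], and the average error at the measured points cannot decay faster than $N^{-1/2}$ [8]. Chen [9] and Salem, Gupta and Kamble [10] require the *coordinates* of the iterates to be monotone. An algorithm can check that constraint, whereas ours depends on the unknown $f$. Bunin, François and Bonvin [11] give sufficient conditions, in terms of the true gradient, for every experiment to lower the cost. None of these works relates the number of uphill steps to the number of measurements.

We answer the question in two settings. For a fixed accuracy, Propositions 1 and 2 determine the whole trade-off, including its logarithm. For an infinite run, Propositions 3 and 4 determine the almost sure rate and, in high dimension, its exact constant. The second lower bound holds for almost every affine perturbation of any given objective, even a known quadratic.

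Section 2 gives the algorithms and results, and Section 3 concludes. All proofs are in the Appendix.

**Notation.** An algorithm chooses $x_k$ from its random seed and the earlier measurements, and observes $y_k=f(x_k)+\omega_k$. Step $k$ is *uphill* if $f(x_k)>f(x_{k-1})$, and $U_N$ counts the uphill steps up to time $N$. Every measured point counts as an iterate, and staying in place is not uphill. The algorithm chooses $x_1$; prescribing it costs at most one more uphill step.

We write $x^*$ and $f^*$ for the minimizer and the minimum, and put
$$\Delta_k=f(x_k)-f^*,\qquad \mathcal A=\limsup_{N\to\infty}\Delta_N\sqrt{N/\log\log N}.$$
The Hessian is $H$, the standard basis is $u_1,\dots,u_n$, and $\bar\Phi$ is the standard normal upper tail. The letter $C$ denotes absolute constants.

## 2 One-measurement algorithms with few uphill steps

### 2.1 The new algorithms

The construction rests on three observations.

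- (a) A move along a known descent direction can pay for a change of perturbation.
- (b) One uphill step lets the same slope be descended again, which pays for larger perturbations.
- (c) As a directional derivative is learned, the perturbation in that direction can grow at no extra risk.

A *certificate* at $x$ is a triple $(d,s,G)$ with $\|d\|=1$, $g(x)^Td\le-s<0$ and $\|g(x)\|\le G$. The following procedure descends along one certificate while measuring the next. Hadamard perturbations come from [12], and the use of lagged gradient estimates to keep a trajectory monotone appears in [10]. Cancelling a drift by second differences is classical.

The constants $\mu,L,R,\kappa,\sigma$ are those of Assumptions 1 and 2 below, and $\eta$ is a small absolute constant.

**Procedure Sweep.** The input is a point $x$, a certificate $(d,s,G)$, an integer $q\ge0$ and $p\in(0,1/3]$.

1. Let $m\in[n,2n)$ be a power of two. Put $\nu=G/s$, $a=s/(100L)$, $\ell=\log(1/p)$, $w_1=\min\{n,\ell\}$, $w_2=\min\{n,\ell+\log n\}$, and
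$$B=\Big\lceil\max\Big\{\frac m{q+1},\sqrt{\frac{nw_1}{w_2}}\Big\}\Big\rceil,\quad \tau=\frac{\eta^2a}{\nu B},\quad c=\frac{\eta\tau}{\nu\sqrt{w_2}},\quad b=\Big\lceil\frac{\sigma^2(n+\ell)}{\eta^2c^2s^2m}\Big\rceil.$$
2. Multiply $n$ columns of an $m\times m$ Hadamard matrix by independent random signs. Call the resulting rows $\xi_1,\dots,\xi_m$.
3. For $i=1,\dots,m$, put $t_i=a+\tau+3\tau((i-1)\bmod B)$ and $z_i=x+t_id$. Measure $b$ times at each of
$$z_i-\tau d+c\xi_i,\qquad z_i-c\xi_i,\qquad z_i+\tau d+c\xi_i,$$
in this order. Call the averages $\bar y_{i1},\bar y_{i2},\bar y_{i3}$.
4. Move to $x'=x+3ad$, and return $x'$ and
$$v=\frac1m\sum_i\frac{\bar y_{i1}-2\bar y_{i2}+\bar y_{i3}}{4c}\,\xi_i.$$

**Algorithm 1.** The input is $\epsilon$, $\delta$ and an integer $U\ge0$.

1. Set $x=2\kappa Ru_1$, $(d,s,G)=(-u_1,LR,3\kappa LR)$, $q=\lfloor U/2\rfloor$ and $p=\delta/2$.
2. Run Sweep. Set $x=x'$ and $(d,s,G)=(-v/\|v\|,\|v\|/2,3\|v\|/2)$.
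3. If $G^2\le2\mu\epsilon$, return $x$. Otherwise define the *level* $j\ge0$ by $2^j<G^2/(2\mu\epsilon)\le2^{j+1}$. Set $q=\lfloor2^{-j/2}U/(2200\kappa)\rfloor$ and $p=2^{-j}\delta/(1260\kappa)$, and go to Step 2.

The second algorithm uses observation (c) to reach the optimal constant. It treats one coordinate at a time, with an exponentially growing perturbation that we call a *ramp*. Its parameters are $\beta\in[0,1)$, $\gamma\in(0,1/10]$ and a large integer $Q$.

Ramp $j$ uses $u=u_i$, where $i\equiv j\pmod n$. It uses $d=u_n$ if $i\ne n$, and $d=u_1$ otherwise. Put
$$P=Q^3,\quad b_j=\lceil e^{4Q^2j/n}\rceil,\quad \sigma_j=\sigma\sqrt{\log j}\,e^{-2Q^2j/n},\quad M_j=2(1+\gamma)\sqrt{1-\beta}\,Q^{-3/2}\sigma_j,$$
$$\Lambda_j=\sum_{j'\ge j}\Big[(1+2\gamma)PM_{j'}+\sqrt n\,\sigma_{j'}\mathbf 1\{d\text{ changes after ramp }j'\}\Big].$$

**Algorithm 2.** A finite start-up phase, given in Appendix F, changes coordinates and supplies an index $j_0$ and an estimate $\hat x_{j_0}$ of $x^*$. Then, for $j=j_0,j_0+1,\dots$:

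1. Put $c_{-1}=0$ and $c_l=n^{1/4}\sqrt{\sigma_j}\,e^{(l-P)/Q}$ for $0\le l\le P$. Put $\lambda_{-1}=\Lambda_j$ and $\lambda_0=\Lambda_j-\gamma PM_j$.
2. For $l=-1,0,\dots,P$, move to
$$z_l=\hat x_j+c_lu+a_ld,\qquad a_l=(2\lambda_l-c_l^2)_+^{1/2}.$$
Let $\bar y_l$ be the average of $Q^2b_j$ measurements there if $l\le0$, and of $b_j$ measurements otherwise. For $l\ge0$, compute $Y_l=\bar y_l-\bar y_{-1}-\lambda_l+\lambda_{-1}$ and
$$v_0=\frac{Y_0}{c_0},\qquad v_l=e^{-2/Q}v_{l-1}+(1-e^{-2/Q})\frac{Y_l}{c_l}\quad(l\ge1).$$
For $0\le l<P$, set $\lambda_{l+1}=\lambda_l-M_j-v_l(c_{l+1}-c_l)$.
3. Set $\hat x_{j+1}=\hat x_j-v_Pu$.

### 2.2 Theoretical analysis

We first quantify the prediction made by SPSA1-A. As in [1], $\rho$ is the mean of one coordinate of a uniform point of $\{z\in\{-1,1\}^n:\sum_iz_i\ge0\}$.

**Lemma 1.** *In SPSA1-A, suppose that $\hat g_k\neq0$ a.s. For any noise, conditionally on $\hat x_k$,*
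$$\big|\mathbb P(g(\hat x_k)^T\hat\xi_k>0)-\mathbb P(g(\hat x_k)^T\hat\xi_k<0)\big|\le\rho\le n^{-1/2}.$$

The constants in the following assumptions are known to the algorithm.

**Assumption 1.** The function $f$ is $\mu$-strongly convex, $g$ is $L$-Lipschitz, and $\|x^*\|\le R$. We write $\kappa=L/\mu$.

**Assumption 2.** Given the seed and the past, $\mathbb E e^{t\omega_k}\le e^{\sigma^2t^2/2}$ for all real $t$, where $\sigma>0$.

**Assumption 3.** The Hessian is $L_H$-Lipschitz.

**Lemma 2.** *Under Assumptions 1 and 2, a sweep from a valid certificate satisfies $f(x')\le f(x)-s^2/(35L)$. It uses at most*
$$Cn+C\nu^4\frac{\sigma^2L^2n^2}{s^4}\Big[\ell+\frac{n(\ell+\log n)}{(q+1)^2}\Big]\tag{1}$$
*measurements. With probability at least $1-p$, it makes at most $q$ uphill steps and $(-v/\|v\|,\|v\|/2,3\|v\|/2)$ is a certificate at $x'$.*

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $\epsilon\le\mu R^2$ and $\delta\le1/4$. With probability at least $1-\delta$, Algorithm 1 stops at a time $N$ with $\Delta_N\le\epsilon$, $U_N\le U$ and*
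$$N\le C\kappa^3\frac{\sigma^2n^2}{\epsilon^2}\Big[\log\frac\kappa\delta+\frac{n\log(n\kappa/\delta)}{(1+U/\kappa)^2}\Big]+C\kappa n\log\frac{2LR^2}\epsilon.$$

**Proposition 2.** *Let $\kappa\ge2$ and $\epsilon\le10^{-6}\mu R^2$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Suppose an algorithm makes $N$ measurements and returns a point $\hat x$, measured or not, with*
$$\mathbb P\big(f(\hat x)-f^*\le\epsilon,\ U_N\le U\big)\ge3/4$$
*for every $f$ satisfying Assumption 1. Then*
$$N\ge\frac{\sigma^2n^2}{C\epsilon^2}\Big[1+\frac{n\log n}{(1+U)^2}\Big].$$

For fixed $\kappa\ge2$ and $\delta$, and small $\epsilon$, these bounds agree up to a constant factor for all $n$ and $U$.

We now turn to infinite runs. The quantity $\mathcal A$ concerns the measured points, unlike the limit theorems of [1, 3], which concern the unmeasured centres $\hat x_k$.

**Proposition 3.** *Let $f_0$ be strongly convex with a Lipschitz gradient, let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and let $0\le\beta<1$. Run any algorithm, which may know $f_0$, on $f(x)=f_0(x)+\theta_0+\theta^Tx$. For Lebesgue-almost every $(\theta_0,\theta)$, almost surely on the event $U_N=O((\log N)^\beta)$,*
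$$\mathcal A\ge\frac\sigma2\,n\sqrt{(1-\beta)(n+2)}.$$

**Proposition 4.** *Let Assumptions 1 and 2 hold, and let $\delta\le1/4$.*

*(i) Run Algorithm 1 without stopping, with $q=0$ and $p=\delta/(2i^2)$ in the $i$-th sweep. With probability at least $1-\delta$, no step is uphill and $\mathcal A\le C\kappa^{3/2}\sigma n^{3/2}$.*

*(ii) Let Assumption 3 also hold. There are $Q$ and $n_0$, depending only on $\beta$ and $\gamma$, such that for $n\ge n_0$ Algorithm 2 satisfies*
$$U_N=O((\log N)^\beta),\qquad\mathcal A\le(1+4\gamma)\frac\sigma2\sqrt{1-\beta}\,n^{3/2}$$
*with probability at least $1-\delta$. For $\beta=0$, the first conclusion can be replaced by $U_N=0$ for all $N$.*

Since $\gamma$ is arbitrary, the constant in Proposition 3 is asymptotically exact. It does not depend on the curvature of $f$.

## 3 Conclusion

A second measurement per iteration is not needed to keep the iterates from going uphill. The cost of avoiding uphill steps lies in the total number of measurements, and it becomes a constant factor once order $\sqrt{n\log n}$ such steps are allowed. In an infinite run, allowing $O((\log N)^\beta)$ uphill steps improves the optimal high-dimensional constant by exactly $\sqrt{1-\beta}$.

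We have not determined the dependence on $\kappa$ at fixed accuracy, or the exact value of the optimal $\mathcal A$ in a fixed dimension. Our $n_0$ is very large, and we make no claim about numerical performance.

## Appendix A. Proof of Lemma 1

The vector $\zeta=\operatorname{sgn}\hat g_k$ equals $\pm\xi_k$. Its density with respect to the uniform law is therefore $1+\phi$, with $\phi$ odd and $|\phi|\le1$. Moreover, $\hat\xi_k$ is the coordinatewise product of $\zeta$ and an independent uniform point $z$ of $\{\sum z_i\ge0\}$.

Put $h(\xi)=\operatorname{sgn}(g(\hat x_k)^T\xi)$. In terms of Fourier–Walsh coefficients,
$$\mathbb Eh(\hat\xi_k)=\sum_{S\ne\emptyset}\hat h(S)\hat\phi(S)\,\mathbb E\prod_{i\in S}z_i.$$
Fix $i\in S$, and pair the points of the half-cube that differ only in coordinate $i$. Paired points cancel in the last expectation. The unpaired points all have $z_i=1$, so their total probability is $\mathbb Ez_i=\rho$. The Cauchy–Schwarz inequality now gives $|\mathbb Eh(\hat\xi_k)|\le\rho$. Finally, $n\rho=\mathbb E\sum z_i\le\mathbb E|\sum_i\xi_{ki}|\le\sqrt n$. ∎

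## Appendix B. Proof of Lemma 2

We use Talagrand's inequality [13]. If $\phi$ is convex and $K$-Lipschitz on $[-1,1]^n$, and $\xi$ is uniform on $\{-1,1\}^n$, then
$$\mathbb P(|\phi(\xi)-\operatorname{median}\phi(\xi)|\ge t)\le4e^{-t^2/(16K^2)}.$$
Hence any two uniform points $\zeta,\zeta'$, however dependent, satisfy
$$\mathbb P(|\phi(\zeta)-\phi(\zeta')|\ge t)\le8e^{-t^2/(64K^2)}.\tag{2}$$

Since $w_2\le w_1+\log n\le2\sqrt{nw_1}$, we have $\sqrt{w_2}\le2B$. The definitions then give
$$3B\tau\le a,\qquad c\sqrt{nw_1}\le\eta^3a/\nu^2,\qquad Gc\sqrt{w_2}=\eta s\tau,\qquad\tau^2/c\le2\eta a.\tag{3}$$
All points considered below lie within $3a$ of $x$. On that ball, $g^Td\le-0.97s$ and $\|g\|\le1.03G$. In particular, $f(x)-f(x')\ge2.91as\ge s^2/(35L)$.

**Uphill steps.** The first and last moves change $f$ by at most $-0.97as+1.03Gc\sqrt n<0$. The sequence $t_i$ resets at most $q$ times.

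Every other move goes from $z+c\zeta$ to $z+\tau d+c\zeta'$, where $z$ is deterministic and $\zeta,\zeta'$ are each uniform. It changes $f$ by at most
$$-0.97s\tau+|f(z+c\zeta')-f(z+c\zeta)|.$$
The last term is always at most $CGc\sqrt n$. By (2), with probability at least $1-p/3$ it is also at most $CGc\sqrt{\ell+\log n}$ for all these moves. By (3), they are then all downhill.

**The estimate.** For $e\in\mathbb R^m$, put $\|e\|_m^2=m^{-1}\sum e_i^2$. Since $m^{-1}\sum\xi_i\xi_i^T=I$,
$$\|(w^T\xi_i)_i\|_m=\|w\|,\qquad\Big\|\frac1m\sum e_i\xi_i\Big\|\le\|e\|_m.\tag{4}$$
Without noise, the $i$-th difference quotient equals $g(x')^T\xi_i+e_i^{(1)}+e_i^{(2)}+e_i^{(3)}$, with the following three errors.

- The drift is $e_i^{(1)}=(g(z_i)-g(x'))^T\xi_i$. Write $g(x')-g(z_i)=\int_a^{3a}\mathbf 1\{t>t_i\}\frac{d}{dt}g(x+td)\,dt$. Minkowski's inequality and (4) give $\|e^{(1)}\|_m\le2La=s/50$.
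- The term $4ce_i^{(2)}$ is the second difference of $f$ at $z_i+c\xi_i$ with step $\tau d$. Thus $|e_i^{(2)}|\le L\tau^2/(4c)\le\eta s$.
- The remainder is $e_i^{(3)}=(\phi_i(\xi_i)-\phi_i(-\xi_i))/(2c)$, where $\phi_i(\xi)=f(z_i+c\xi)-cg(z_i)^T\xi$.

The function $\phi_i$ is convex and $Lc^2\sqrt n$-Lipschitz on $[-1,1]^n$. So $|e_i^{(3)}|\le Lcn$, and (2) with Jensen's inequality gives
$$\mathbb E\exp\big(\|e^{(3)}\|_m^2/(CL^2c^2n)\big)\le2.$$
With probability at least $1-p/3$, therefore, $\|e^{(3)}\|_m\le CLc\sqrt{nw_1}\le C\eta s$.

Given the $\xi_i$, the noise in $v$ is sub-Gaussian in every unit direction, with variance proxy $3\sigma^2/(8c^2bm)$. Take a union bound over a $1/2$-net of the sphere with at most $5^n$ points. With probability at least $1-p/3$, the noise has norm at most $C\sigma\sqrt{(n+\ell)/(c^2bm)}\le C\eta s$.

For small $\eta$ we obtain $\|v-g(x')\|\le s/4$. Since $\|g(x')\|\ge0.97s$, this gives $\|v-g(x')\|\le\|v\|/2$, so the new certificate is valid.

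**The cost.** There are $3mb+1\le Cn+C\sigma^2(n+\ell)/(c^2s^2)$ measurements, and
$$c^{-2}\le C\nu^4(L/s)^2\big[nw_1+n^2w_2/(q+1)^2\big].$$
Now (1) follows from $(n+\ell)w_1\le2n\ell$ and $(n+\ell)w_2\le2n(\ell+\log n)$. ∎

## Appendix C. Proof of Proposition 1

The initial certificate is valid, because $\|g(0)\|\le LR$ and $g(x)^Tu_1\ge g(0)^Tu_1+2\kappa R\mu\ge LR$, while $\|g(x)\|\le L\|x-x^*\|\le3\kappa LR$.

Consider the sweeps up to and including the first for which the event in Lemma 2 fails. At the first sweep of level $j$, we have $f-f^*\le G^2/(2\mu)\le2^{j+1}\epsilon$. Each sweep of that level lowers $f$ by at least
$$G^2/(315L)>2^{j+1}\epsilon/(315\kappa).$$
So each level occurs at most $315\kappa$ times. Consequently the values of $p$ sum to at most $\delta$, and those of $q$ sum to at most $U$. Thus no sweep fails with probability at least $1-\delta$. In that case $U_N\le U$, and the stopping rule gives $\Delta_N\le\epsilon$.

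After the initial sweep, $G\le3\|g(x)\|\le9\kappa LR$, since $\|g\|^2\le2L(f-f^*)$ and the sweeps lower $f$. Hence there are at most $C\log(2LR^2/\epsilon)$ levels, which accounts for the terms $Cn$ in (1). The other terms sum to at most
$$C\kappa^3\frac{\sigma^2n^2}{\epsilon^2}\sum_{j\ge0}\frac{j+1}{4^j}\Big[\log\frac\kappa\delta+\frac{2^jn\log(n\kappa/\delta)}{(1+U/\kappa)^2}\Big].$$
The initial sweep has $\nu^4L^2/s^4=81\kappa^2/(\mu R^2)^2\le81\kappa^2/\epsilon^2$, so it also obeys the stated bound. ∎

## Appendix D. Proof of Proposition 2

Rescale $x$ so that $\mu=2/3$ and $L\ge4/3$. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put
$$f_\theta(x)=\tfrac12\|x\|^2-\theta^T\psi(x),\qquad\psi(x)=\alpha r\,\varphi(\|x\|/r)\,x,\qquad r=20\sqrt{3\epsilon}/\alpha.$$
The Hessian of $\theta^T\psi$ has norm at most $C\alpha\|\theta\|$. Choose the absolute constant $\alpha\le1/20$ so that this is at most $1/3$ when $\|\theta\|\le10$. For such $\theta$, Assumption 1 holds and $x^*=\alpha r\theta$. The values of $f_\theta$ on $\{\|x\|\le r\}$ then lie in an interval of length $V=3r^2/2$.

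Draw $\theta\sim\mathcal N(0,I/n)$. By hypothesis and strong convexity, the event
$$S=\{\|\theta\|\le10,\ U_N\le U,\ \|\hat x/(\alpha r)-\theta\|\le1/20\}$$
has probability at least $0.74$.

Fix $\tau>0$. An observer sees the seed and the measurements. Whenever the observer's posterior standard deviation of $f(x_k)$ exceeds $\tau$, this value is also revealed to the observer exactly, before $y_k$. The posterior stays Gaussian. Let $F_1,\dots,F_J$ be the revealed values. They are taken in $\{\|x\|\le r\}$, and $J\le n$.

**Few revelations leave $\theta$ uncertain.** Let $\Sigma$ be the final posterior covariance, and put $\Gamma=nI+\sigma^{-2}\sum_k\psi(x_k)\psi(x_k)^T$. Then $\Sigma$ inverts the compression of $\Gamma$ to the orthogonal complement of the $J$ revealed vectors $\psi(x_k)$. Also $\psi(x_k)^T\Sigma\psi(x_k)\le\tau^2$ for every $k$. Hence
$$n-J=\operatorname{tr}(\Sigma\Gamma)\le n\operatorname{tr}\Sigma+N\tau^2/\sigma^2.$$
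Suppose that $N\le n\sigma^2/(4\tau^2)$. On $\{J\le n/2\}$ we then have $\operatorname{tr}\Sigma\ge1/4$. For any $z$, the posterior probability of $\|\theta-z\|\le1/20$ is at most
$$e^{1/2}\,\mathbb E\big[e^{-200\|\theta-z\|^2}\mid\text{observations}\big]\le e^{1/2}\det(I+400\Sigma)^{-1/2}<0.17.$$
We conclude that
$$\mathbb P(S,\ J>n/2)\le0.1\quad\Longrightarrow\quad N>n\sigma^2/(4\tau^2).\tag{5}$$
For $\tau=\alpha r^2/\sqrt n$ nothing is revealed, and (5) gives $N\ge\sigma^2n^2/(C\epsilon^2)$. This suffices unless $n$ is large and $U+1\le n^{2/3}$, which we now assume.

**Few uphill steps allow few revelations.** Define $t$ by $\bar\Phi(t)=100(U+1)/n$, so that $t\ge\frac12\sqrt{\log n}$. Take $\tau=200(U+1)V/(tn)$.

Just before the $j$-th revelation, $D_j=F_j-F_{j-1}$ is Gaussian with standard deviation above $\tau$. If its mean is at most $-t\tau$, then $D_j\le-t\tau$ with probability at least $1/2$. Otherwise $D_j>0$ with probability at least $\bar\Phi(t)$. In either case,
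$$1\le2\,\mathbb P(D_j\le-t\tau\mid\text{past})+\mathbb P(D_j>0\mid\text{past})/\bar\Phi(t).\tag{6}$$

On $S$, at most $U$ of the $D_j$ are positive. Their negative parts then sum to at most $(U+1)V$, so at most $n/200$ of them are $\le-t\tau$. Let $J'$ be the first index at which one of these two counts exceeds its bound, or $J$ if there is none. Summing (6) up to $J'$ gives
$$\mathbb E(J'-1)_+\le2(n/200+1)+(U+1)/\bar\Phi(t)=n/50+2.$$
Since $J'=J$ on $S$, Markov's inequality gives $\mathbb P(S,J>n/2)\le0.1$. Now (5) yields $N\ge\sigma^2n^3\log n/(C(1+U)^2\epsilon^2)$. ∎

## Appendix E. Proof of Proposition 3

Scale so that $\sigma=1$, and give $(\theta_0,\theta)$ the standard Gaussian prior. For $A>0$ and an integer $K\ge2$, let $E$ be the event that $\sup_k\|x_k\|\le K$ and
$$U_k\le K(\log k)^\beta,\qquad\Delta_k\le A\sqrt{\log\log k/k}\qquad\text{for all }k\ge2^K.$$
As $K$ varies, these events cover $\{\mathcal A<A,\ U_N=O((\log N)^\beta)\}$. By Fubini's theorem, it suffices to show that $\mathbb P(E)>0$ implies $A\ge\frac n2\sqrt{(1-\beta)(n+2)}$.

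Put $N=2^J$, $T=\log N$ and $z_*=1+n/2$, and let $J\to\infty$. The *epochs* are the intervals $(2^i,2^{i+1}]$ with $K\le i<J$. "Typically" means on $E$, outside an event of probability $o(1)$. Implied constants may depend on everything except $J$. We measure information by log-determinants, as is standard in adaptive regression [14].

**Step 1: the information collected.** Put $\psi_k=(1,x_k)$ and $\Gamma_k=I+\sum_{k'\le k}\psi_{k'}\psi_{k'}^T$. We claim that typically
$$\log\det\Gamma_k=z_*\log k+O(\log J)\qquad(k=2^K,2^{K+1},\dots,2^J).\tag{7}$$
On $E$, strong convexity gives $\sum_{k'\le k}\|x_{k'}-x^*\|^2=O(\sqrt{k\log J})$. Apply the shear $(1,x)\mapsto(1,x-x^*)$, which has determinant one and bounded norm. Hadamard's inequality then gives the upper bound.

Given the seed and $k$ measurements, the covariance $\Sigma$ of $\theta$ satisfies $\det\Gamma_k=(1+k)/\det\Sigma$, by the Schur complement formula. On $E$,
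$$\|\theta+\nabla f_0(x_k)\|^2\le2L\Delta_k\le\varrho_k^2:=2LA\sqrt{\log J/k}.$$
A ball of radius $\varrho_k$ has posterior probability $O(\varrho_k^n/\sqrt{\det\Sigma})$. Hence $\mathbb P(E,\ \det\Sigma>J^4\varrho_k^{2n})=O(J^{-2})$. A union bound gives the lower bound in (7).

**Step 2: few epochs contain a risky step.** Fix $\beta'\in(\beta,1)$. Put $t=\sqrt{2(1-\beta')\log J}$ and $\alpha=(\beta'-\beta)/2$. An observer sees the seed, the measurements and the hints defined next.

Just after $y_{k-1}$, let $m_k$ and $s_k$ be the observer's posterior mean and standard deviation of $D_k=f(x_k)-f(x_{k-1})$. Call step $k$ *risky* if $m_k>-ts_k$. This requires $s_k>0$, since $s_k=0$ forces $x_k=x_{k-1}$. At the first risky step of each epoch, the observer receives the hint
$$W=D_k+s_k\zeta/\log J,$$
where $\zeta$ is a fresh standard Gaussian.

The event $W>2s_k/\sqrt{\log J}$ has conditional probability at least $\bar\Phi(t+2/\sqrt{\log J})=J^{\beta'-1-o(1)}$. Typically every $\zeta$ is at most $2\sqrt{\log J}$, and then each such event marks an uphill step. In $\lceil J^{1-\alpha}\rceil$ trials, their number dominates a binomial variable with mean $J^{\beta+\alpha-o(1)}$. Since $U_N=O(J^\beta)$ on $E$, typically at most $J^{1-\alpha}$ epochs contain a risky step. Call the other epochs *safe*.

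**Step 3: information requires movement.** Let $\pi_k^-$ and $\pi_k$ be the observer's variances of $f(x_k)$ just before and just after $y_k$. Put $\iota_k=\log(1+\pi_k^-)$.

Measurement $k$ adds $\iota_k$ to the log-determinant of the observer's precision matrix, and each hint adds $\log(1+\log^2J)$. This matrix always dominates the one without hints. So (7) shows that typically
$$\sum_{k\in\text{one epoch}}\iota_k=O(\log J),\qquad\sum_{2^K<k\le N}\iota_k\ge z_*T-o(T).\tag{8}$$

We have $\pi_k=1-e^{-\iota_k}\le\iota_k$, and
$$\sqrt{\pi_k^-}-\sqrt{\pi_k}=\sqrt{2\sinh(\iota_k/2)}\cdot2\sinh(\iota_k/4)\ge\tfrac12\iota_k^{3/2}.$$
The triangle inequality gives $\sqrt{\pi_k^-}\le\sqrt{\pi_{k-1}}+s_k$, since a hint only lowers variances. Therefore
$$s_k\ge\sqrt{\pi_k}-\sqrt{\pi_{k-1}}+\tfrac12\iota_k^{3/2}.\tag{9}$$

In each maximal run of safe epochs, choose $k_0$ in the first epoch with $\iota_{k_0}$ minimal. By (8), $k_0\pi_{k_0}=O(\log J)$. Let $\mathcal K$ consist of the steps after $k_0$ in these runs. It omits parts of only $O(J^{1-\alpha})$ epochs, so
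$$\sum_{\mathcal K}\frac1k=T-o(T),\qquad\sum_{\mathcal K}\iota_k\ge z_*T-o(T).$$
Multiply (9) by $\sqrt k$ and sum by parts over each run. With $\phi(z)=z^{3/2}-z^{1/2}$, this gives
$$\sum_{\mathcal K}\sqrt k\,s_k\ge\sum_{\mathcal K}\frac{\phi(k\iota_k)}{2k}-o(T).$$
The function $\phi$ is convex and $\phi'(z_*)>0$. Bounding it below by its tangent at $z_*$, we find that typically
$$\sum_{\mathcal K}\sqrt k\,s_k\ge S\tag{10}$$
for a deterministic $S=(\frac12\phi(z_*)-o(1))T$.

**Step 4: safe movement requires descent.** Choose predictable weights $w_k\in[0,1]$, supported on the non-risky steps in $(2^K,N]$, as follows. They equal one until $\sum w_k\sqrt k\,s_k$ reaches $S$, with the last weight fractional, and are zero afterwards. By (10), this sum typically equals $S$.

Since $\mathbb E\sum w_k\sqrt k\,|D_k-m_k|\le S$, Markov's inequality shows that typically
$$\sum_{2^K<k\le N}\sqrt k\,(-D_k)_+\ge\sum_kw_k\sqrt k\,(-D_k)\ge(t-\sqrt t)S.$$
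On $E$, summation by parts gives
$$\sum_{2^K<k\le N}\sqrt k\,(-D_k)\le O(1)+\sum_{2^K<k\le N}\frac{\Delta_k}{2\sqrt k}\le O(1)+\frac A2T\sqrt{\log J}.$$
The uphill steps contribute $\sum\sqrt k\,(D_k)_+=O(J^\beta\sqrt{\log J})$. If $\mathbb P(E)>0$, we may compare these bounds and obtain
$$A\ge\sqrt{2(1-\beta')}\,\phi(z_*)=\frac n2\sqrt{(1-\beta')(n+2)}.$$
Let $\beta'\downarrow\beta$. ∎

## Appendix F. Proof of Proposition 4

**Part (i).** All sweeps succeed with probability at least $1-\delta$. Let $F_i$ be the value of $f-f^*$ at the start of sweep $i\ge2$. Then $s^2\ge2\mu F_i/9$, so $F_{i+1}\le(1-1/(315\kappa))F_i$.

By (1), any time $N$ in sweep $i$ satisfies
$$N\le O(i)+C\kappa^3\sigma^2n^3F_i^{-2}\log(ni/\delta).$$
Also $\Delta_N\le F_i$ and $i=O(\log(1/F_i))$. Either $F_i\le1/N$, or $\log i\le\log\log N+O(1)$. Both cases give the claim.

**Part (ii).** Fix $Q\ge10$, large in terms of $\beta$ and $\gamma$, so that in particular
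$$\gamma PM_j>(12Q+3)\sigma_j.\tag{11}$$
Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ below refer to $n\to\infty$ with $Q,\beta,\gamma$ fixed, uniformly in $j\ge n^2$. Summing the series defining $\Lambda_j$ gives
$$\Lambda_j=(1+2\gamma+o(1))\,nQM_j/2,\tag{12}$$
which is of order $n\sigma_j$.

**Start-up.** Run Algorithm 1 with $U=0$, failure probability $\delta/4$ and a small $\epsilon$. It ends at a point $x$ with a certificate $(d,s,3s)$.

Choose $\binom{n+2}2$ points $p_i$ with $\|p_i-id\|\le1/20$ on which quadratic interpolation is unique. A generic choice has this property. Visit the points $x+\lambda p_i$ in order, and call the last one $z$. For small $\lambda$ every move is downhill, because $-0.97s+3.09s/10<0$.

Interpolate the averaged measurements to get estimates $\hat g$ and $\hat H$ at $z$. By Assumption 3, their bias tends to zero with $\lambda$. With enough repetitions, their noise is as small as desired with probability at least $1-\delta/4$.

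Put $\hat x=z-\hat H^{-1}\hat g$, and change coordinates so that $\hat H=I$. Taking first $\epsilon$ and then $\lambda$ small enough ensures that
$$\|H-I\|\le n^{-2}\ \text{ on }\{x:\|x-x^*\|\le\|z-x^*\|\},\qquad\|\hat x-x^*\|\le\|z-x^*\|/n.\tag{13}$$
Let $j_0$ be the first index with $\Lambda_{j_0}\le\|z-\hat x\|^2/8$, and put $\hat x_{j_0}=\hat x$. Decreasing $\epsilon$ makes $j_0$ as large as we wish. By (12) and (13), the move to the first ramp is downhill, and
$$\|\hat x_{j_0}-x^*\|\le n^{-1/4}\sqrt{\sigma_{j_0}}.$$

**Noise in a ramp.** Let $\bar\omega_l$ be the noise in $\bar y_l$. Define
$$Z_0=\bar\omega_0-\bar\omega_{-1},\qquad Z_l=e^{-1/Q}Z_{l-1}+(1-e^{-2/Q})(\bar\omega_l-\bar\omega_{-1}).$$
In $Z_l$, the squared coefficients of $\bar\omega_1,\dots,\bar\omega_l$ sum to at most $2/Q$. The coefficients of $\bar\omega_0$ and $\bar\omega_{-1}$ have absolute values at most $1$ and $2$. So $Z_l$ is sub-Gaussian with variance proxy
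$$(2/Q+5/Q^2)\,\sigma_j^2/\log j.\tag{14}$$
In $\sum_{l<P}Z_l$, each $\bar\omega_l$ with $l\ge1$ has coefficient at most $2$. Its variance proxy is thus at most $(4P+5P^2/Q^2)\sigma_j^2/\log j\le9Q^4\sigma_j^2/\log j$.

Consequently the bounds
$$\max_l|Z_l|\le\sigma_j,\qquad\Big|\sum_{l<P}Z_l\Big|\le6Q^2\sigma_j\tag{15}$$
fail in ramp $j$ with probability at most $2(P+2)j^{-2}$. For large $j_0$ they hold in all ramps with probability at least $1-\delta/4$. We work on this event.

**The error of the centre.** Put $h=\hat x_j-x^*$, $h_u=h^Tu$ and $h_d=h^Td$. We show by induction on $j$ that
$$\|h\|_\infty\le2e^{Q^2}n^{-1/4}\sqrt{\sigma_j}.\tag{16}$$
Put $X_l=c_l(v_l-h_u)$, and suppose that $|X_{l'}|\le2\sigma_j$ for $l'<l$. Then $\lambda_l=\Lambda_j+O(\sigma_j)$. Since $c_l^2\le\sqrt n\,\sigma_j$, it follows that $a_l>0$ and $a_l-a_{-1}=O(\sqrt{\sigma_j})$. The point $z_l$ lies in the ball in (13), so
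$$f(z_l)-f^*=\tfrac12\|h\|^2+\lambda_l+c_lh_u+a_lh_d+o(\sigma_j).\tag{17}$$
By (16), $(a_l-a_{-1})h_d=o(\sigma_j)$. Hence
$$Y_l-c_lh_u=\bar\omega_l-\bar\omega_{-1}+o(\sigma_j).$$
The $X_l$ obey the same recursion as the $Z_l$, with inputs $Y_l-c_lh_u$. Thus $X_l=Z_l+o(\sigma_j)$, and (15) gives $|X_l|\le2\sigma_j$.

After the ramp, the error in coordinate $u$ is $|X_P|/c_P\le2n^{-1/4}\sqrt{\sigma_j}$. This coordinate is treated again $n$ ramps later, and meanwhile $\sqrt{\sigma_j}$ falls by a factor of at most $e^{Q^2}$. Together with the start-up bound, this proves (16).

**Uphill steps.** By (16), $|c_0h_u|\le2\sigma_j$. So (17) and (11) show that the move from $z_{-1}$ to $z_0$ is downhill. For $0\le l<P$,
$$f(z_{l+1})-f(z_l)=-M_j-(e^{1/Q}-1)Z_l+o(\sigma_j).\tag{18}$$
Summing and using (15), we get
$$f(z_P)-f(z_{-1})\ge-(1+\gamma)PM_j-(12Q+2+o(1))\sigma_j.$$

Let $z'$ be the first point of the next ramp. Between $z_{-1}$ and $z'$, the term $\|h\|^2$ in (17) changes by $o(\sigma_j)$. The term $a_{-1}h_d$ changes by $o(\sigma_j)$ if $d$ is unchanged. Otherwise it changes by $O(n^{1/4}\sigma_j)$, which the extra $\sqrt n\,\sigma_j$ in $\Lambda_j$ covers. Thus
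$$f(z')-f(z_{-1})\le-(1+2\gamma)PM_j+o(\sigma_j),$$
and (11) shows that the move from $z_P$ to $z'$ is downhill.

By (18), every uphill step therefore requires
$$-(e^{1/Q}-1)Z_l>M_j/(1+\gamma/4).$$
For large $Q$, (14) bounds the probability of this event by $j^{-(1+\gamma)(1-\beta)}$. Let $V_j$ count these events in ramp $j$. Then
$$\mathbb E\sum_{j\ge j_0}j^{-\beta}V_j\le P\sum_{j\ge j_0}j^{-1-\gamma(1-\beta)}<\infty.$$
Almost surely, then, the number of uphill steps through ramp $j$ is at most a finite random multiple of $j^\beta$. If $\beta=0$ and $j_0$ is large, there are none with probability at least $1-\delta/4$.

**The rate.** By (16) and (17), $\Delta_N\le(1+o(1))\Lambda_j$ during ramp $j$. That ramp takes $(Q^3+2Q^2)b_j$ measurements. So for all sufficiently large $j$, the times $N$ in it satisfy
$$b_{j-1}\le N\le(1+2/Q+o(1))\frac{nQ}4e^{4Q^2j/n}.$$
For fixed $n$, therefore, $j$ is of order $\log N$ and $\log j\sim\log\log N$. This gives the bound on $U_N$, and (12) gives
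$$\mathcal A\le(1+\gamma)(1+2\gamma)\sqrt{1+2/Q}\,(1+o(1))\,\frac\sigma2\sqrt{1-\beta}\,n^{3/2}.$$
The prefactor is at most $1+4\gamma$ once $Q$ and $n$ are large. ∎
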